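\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\adg}{\operatorname{adg}}
\newcommand{\CPTP}{\mathrm{CPTP}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}
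\title{\textbf{Tangent extensions and a converse for\\ permutation-invariant quantum codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent improvements to the quantum capacity thresholds of qubit channels come from codes in the symmetric subspace. We prove a converse for these codes that applies well before the no-cloning bound. It is based on \emph{tangent extensions}, which need to reproduce a channel only to first order around one pure input. For every qubit channel with a full-rank Choi matrix, an explicit single-letter quantity $S$ locates a sharp transition. If $S<1$, then $n$ channel uses restricted to the symmetric subspace are exponentially close to an antidegradable channel. Their quantum capacity, with any outer code, is then exponentially small in $n$. If $S>1$, they stay a constant distance from all antidegradable channels. For full-rank Pauli channels, $S$ is the sum of the two largest squared Bloch coefficients. For the qubit depolarizing channel the transition is at error probability $\frac34(1-2^{-1/2})\approx0.21967$, whereas the no-cloning bound is $1/4$. We also find the transition for depolarizing channels in every dimension. The converse concerns symmetric codes only, and does not bound the unrestricted capacity.
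\end{abstract}

\tableofcontents

\section{Introduction}

How much noise can a channel suffer and still carry quantum information? The quantum capacity is the regularized coherent information,
\begin{equation}
Q(\cN)=\lim_{n\to\infty}\frac1nQ^{(1)}(\cN^{\ox n}),
\end{equation}
and superadditivity~\cite{DSS98} makes it hard even to decide whether this limit is positive. The regularization is now known to be unnecessary at low noise~\cite{Low26}. At high noise the problem is open for the qubit depolarizing channel, and it has been approached from two sides.

For upper bounds, a main tool is to extend the channel to one whose capacity can be controlled. Flagged extensions do this by explicit constructions~\cite{KFG22}. Zhu, Mao, Fang and Wang~\cite{ZMFW25} search over general extensions by Riemannian optimization and combine them with approximate degradability~\cite{SSWR17}. However, a degradable extension has zero capacity only when the original channel is antidegradable; see~\cite[Proposition S2]{Lin26}. For qubit depolarizing noise it therefore cannot rule out communication below the no-cloning point $p=1/4$~\cite{BDE98}.

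For lower bounds, one looks for code states with positive coherent information. Evaluating entropies on many qubits is the bottleneck, and Ref.~\cite{ZMFW25} suggests combining geometric optimization with permutation symmetry~\cite{BL25} to overcome it. This symmetry has since proved very effective. Optimization over the symmetric subspace improved the long-standing depolarizing threshold~\cite{AKL26}. Further gains came from a limit in which many symmetric qubits behave as a bosonic Gaussian channel~\cite{ABL26}. Ref.~\cite{Gau26} extends that limit to general qubit channels and obtains a single-letter sufficient condition for positive capacity. For the independent $X$--$Z$ and generalized amplitude damping channels, it reaches the antidegradability boundary.

These results raise the question of how far symmetric codes can go. It is known that permutation-invariant inputs cannot beat $Q^{(1)}$ in asymptotic rate~\cite{BLS26}. This does not limit their thresholds, because a block with any positive coherent information gives a positive rate after concatenation with an outer code. A converse must control the \emph{total} coherent information of a block. It must also cover code states such as cat states and highly excited Dicke states, which are far from any one product state.

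In this work we prove such a converse by adapting the extension method to the symmetric subspace. On that subspace, an extension needs to agree with the channel only to first order at a pure state, and a different extension may be used at each pure state.

\subsection{Main results}

Write $\cN^{\vee n}$ for the restriction of $\cN^{\ox n}$ to the symmetric subspace. Its capacity $Q(\cN^{\vee n})$ is the best rate per block obtainable from symmetric inner codes of length $n$ and arbitrary outer codes.

Our first result holds in all finite dimensions. Suppose that at every pure input, $\cN$ is tangent to some antidegradable channel. Then, after any fixed positive amount of white noise is added to $\cN$, its restriction to the symmetric subspace is exponentially close to antidegradable in diamond norm (Theorem~\ref{thm:tangent}).

For qubit channels we determine when such tangent channels exist. The answer depends on one number $S(\cN)$, which is a maximum over the Bloch sphere of a sum of two Fisher informations (Eq.~\eqref{eq:bloch}). For every qubit channel with a full-rank Choi matrix, we obtain constants $C,c>0$ such that, for all $n$,
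\begin{align*}
S(\cN)<1\quad&\Longrightarrow\quad \cN^{\vee n}\text{ is $Ce^{-cn}$-close to antidegradable, and }Q(\cN^{\vee n})\le Ce^{-cn},\\
S(\cN)>1\quad&\Longrightarrow\quad \cN^{\vee n}\text{ is $c$-far from every antidegradable channel}
\end{align*}
(Theorem~\ref{thm:qubit}). The same transition occurs for depolarizing channels in every dimension, at a point that we give in closed form (Theorem~\ref{thm:depol}). For qubits it is
\begin{equation}
p_*=\tfrac34\big(1-2^{-1/2}\big)=0.21966\ldots<\tfrac14 .
\end{equation}
Thus for $p>p_*$, no choice of symmetric code states gives more than exponentially small coherent information.

The transition that we prove to be sharp is the one for antidegradability. We do not prove that $S>1$ implies positive capacity, and we use none of the achievability results above. When $S<1$, our bound leaves room for gains from short symmetric blocks.

\subsection{Structure of the paper}

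Section~\ref{sec:pre} fixes notation. Section~\ref{sec:upper} introduces tangent extensions and proves the general converse. Section~\ref{sec:crit} derives the single-letter criterion and applies it to qubit channels, depolarizing channels and further examples. Section~\ref{sec:conc} discusses open questions.

\section{Preliminaries}\label{sec:pre}

All systems are finite-dimensional, and channel inputs have dimension at least two. We write $|A|$ for the dimension of $A$, $\psi=\ketbra\psi\psi$ for a pure state, and $\pi=\1_B/|B|$. The norms $\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_\diamond$ are the trace, Frobenius, operator and diamond norms. A qubit channel has $|A|=|B|=2$. For $\cN\in\CPTP(A:B)$ and $\theta\in(0,1)$, let
\begin{equation}
\cN_\theta(X)=(1-\theta)\cN(X)+\theta\tr(X)\,\pi .
\end{equation}

The symmetric subspace $\Sym^n(A)$ consists of the vectors of $A^n$ fixed by all permutations. It has dimension $d_n=\binom{n+|A|-1}{n}$ and is an irreducible representation of $U\mapsto U^{\ox n}$. Its projector is $d_n\int\psi^{\ox n}d\psi$, where $d\psi$ is the invariant probability measure. A \emph{permutation-invariant code} means a subspace of $\Sym^n(A)$. We denote by $\cS$ the channel that applies a uniformly random permutation to a collection of output systems.

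A channel $\cA\in\CPTP(A:B)$ is \emph{antidegradable} if it can be simulated from its complementary channel. Equivalently, there is a channel in $\CPTP(A:B_1B_2)$, with $B_1\cong B_2\cong B$, both of whose marginals equal $\cA$. Such channels have zero quantum capacity. Define
\begin{equation}
\adg(\cM)=\min_{\cA\text{ antidegradable}}\tfrac12\|\cM-\cA\|_\diamond .
\end{equation}

\begin{fact}\label{fact:closure}
Antidegradability is preserved by tensor products, by appending a fixed state, and by post-processing. If $\{\cJ_z\}$ is an instrument and the channels $\cA_z$ are antidegradable with a common output space, then $\sum_z\cA_z\circ\cJ_z$ is antidegradable. The sum may be an integral.
\end{fact}
\begin{proof}
For the first three operations, take the tensor product of the two-output extensions, or perform the operation on both outputs. For the last, replace each $\cA_z$ by its two-output extension.
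\end{proof}

\begin{lemma}[Continuity of capacity~\cite{LS09}]\label{lem:LS}
If $\cM,\cM'\in\CPTP(A:B)$ and $\|\cM-\cM'\|_\diamond\le\ve\le1/2$, then
$|Q(\cM)-Q(\cM')|\le8\ve\log_2|B|+4h(\ve)$, where $h$ is the binary entropy.
\end{lemma}

\section{Upper bounds for permutation-invariant codes}\label{sec:upper}

\subsection{Tangent extensions of quantum channels}

\begin{definition}[Tangent extension]
A channel $\cA\in\CPTP(A:B)$ is \emph{tangent} to $\cN$ at a pure state $\psi$ if
\begin{equation}
\cA(\ketbra\phi\psi)=\cN(\ketbra\phi\psi)\qquad\text{for all vectors }\ket\phi .
\end{equation}
A \emph{tangent extension} of $\cN$ at $\psi$ is a channel in $\CPTP(A:B_1B_2)$ both of whose marginals are tangent to $\cN$ at $\psi$.
\end{definition}

Tangent channels have the same output at $\psi$ and the same derivative along every curve of pure states through $\psi$. Matching a channel to first order is a familiar idea in quantum metrology~\cite{DKG12}. By swapping $B_1$ and $B_2$ at random, we see that a tangent extension exists exactly when some antidegradable channel is tangent to $\cN$ at $\psi$.

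To use tangent extensions we need two lemmas. The first selects the point $\psi$. The second removes the discrepancy between $\cN$ and its tangent channel.

\subsection{Localization and symmetrization}

Measuring part of a symmetric state leaves the rest near a known product state. This is the mechanism behind the exponential de Finetti theorem~\cite{Ren07}. We include the short calculation that we need.

For $n=M+L$, define the maps
\begin{equation}
K_\psi=\sqrt{d_M}\,\bra\psi^{\ox M}\ox\1_{A^L}:\ \Sym^n(A)\to A^L .
\end{equation}
They are the Kraus operators of an instrument, and $\int K_\psi XK_\psi^\dag\,d\psi=\tr_{A^M}X$ for every operator $X$ on $\Sym^n(A)$. Let $\Pi_{\psi,j}$ be the projector on $A^L$ onto the event that exactly $j$ systems are orthogonal to $\ket\psi$.

\begin{lemma}\label{lem:loc}
For $0\le j\le L$,
\begin{equation}
\int K_\psi^\dag\Pi_{\psi,j}K_\psi\,d\psi\le(j+1)^{|A|-2}e^{-jM/n}\,\1 .
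\end{equation}
\end{lemma}
\begin{proof}
The left side commutes with every $U^{\ox n}$, so it is a multiple of the identity. To find the multiple, take the trace in an occupation-number basis built from a basis that contains $\ket\psi$. There are $\binom{j+|A|-2}{j}$ basis vectors with $j$ systems orthogonal to $\ket\psi$. In each, these systems all lie among the last $L$ with probability $\binom Lj/\binom nj\le(L/n)^j$. The multiple is therefore at most
\[
\frac{d_M}{d_n}\binom{j+|A|-2}{j}\Big(1-\frac Mn\Big)^j\le(j+1)^{|A|-2}e^{-jM/n}.\qedhere
\]
\end{proof}

Correcting the tangent channel will require us to ``prepare'' unit-trace operators with negative eigenvalues. The next lemma shows that this is possible, with exponentially small error, if they are shuffled among enough maximally mixed states. Their number may be a constant fraction of the total.

\begin{lemma}\label{lem:sym}
Let $\tau$ be a Hermitian operator on $B$ with $\tr\tau=1$ and $|B|\,\|\tau\|_\infty\le v$, where $v\ge1$. Let $a\geq1$ and $0\le b\le a/(32v^3)$ be integers. Then there is a quantum state $\sigma$ with
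\begin{equation}
\big\|\cS(\tau^{\ox b}\ox\pi^{\ox a})-\sigma\big\|_1\le2e^{-a/(16v^2)} .
\end{equation}
\end{lemma}
\begin{proof}
Put $N=a+b$ and $T=\cS(\tau^{\ox b}\ox\pi^{\ox a})$. The operator $T$ is diagonal in a product eigenbasis of $\tau$. For a vector of this basis, let $y_1,\dots,y_N\in[-v,v]$ be the corresponding eigenvalues of $|B|\tau$. The eigenvalue of $T$ on it is
\begin{equation}\label{eq:eig}
|B|^{-N}\binom Nb^{-1}e_b(y_1,\dots,y_N),
\end{equation}
where $e_b$ is the elementary symmetric polynomial of degree $b$. Its modulus is at most $|B|^{-N}v^b$.

Let $p_i=\sum_ly_l^i$, so that $|p_i|\le Nv^i$. We claim that if $p_1\ge N/2$, then
\begin{equation}\label{eq:ind}
e_k\ge\frac N{4k}\,e_{k-1}>0\qquad(1\le k\le b),
\end{equation}
where $e_0=1$. Suppose that this holds for all indices below $k$. Since $4b/N\le1/(8v^3)$, we have $0<e_{k-i}\le(8v^3)^{-(i-1)}e_{k-1}$ for $1\le i\le k$. Newton's identity then gives
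\[
ke_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\,p_i
\ge Ne_{k-1}\Big(\frac12-\sum_{i\ge2}\frac{v^i}{(8v^3)^{i-1}}\Big)
\ge Ne_{k-1}\Big(\frac12-\frac17\Big).
\]
This proves Eq.~\eqref{eq:ind} by induction.

Thus the eigenvalue~\eqref{eq:eig} can be negative only if $p_1<N/2$. For a uniformly random basis vector, the $y_l$ are independent with mean one. By Hoeffding's inequality, $p_1<N/2$ has probability at most $e^{-N/(8v^2)}$. Writing $T=T_+-T_-$ for the Jordan decomposition, we get
\[
\tr T_-\le v^be^{-N/(8v^2)}\le e^{bv-N/(8v^2)}\le e^{-a/(16v^2)} .
\]
The state $\sigma=T_+/\tr T_+$ satisfies $\|T-\sigma\|_1=2\tr T_-$.
\end{proof}

\subsection{An exponential converse}

\begin{theorem}[Converse from tangent extensions]\label{thm:tangent}
Suppose that $\cN\in\CPTP(A:B)$ has a tangent extension at every pure state. There are constants $C,c>0$, depending only on $|A|$ and $|B|$, such that for all $\theta\in(0,1)$ and $n\ge1$,
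\begin{equation}
\adg\big(\cN_\theta^{\vee n}\big)\le C\,n^{|A|}\,e^{-c\theta^5n}.
\end{equation}
\end{theorem}

\begin{proof}
For each $\psi$, let $\cA_\psi$ be an antidegradable channel tangent to $\cN$ at $\psi$. The candidates form a compact convex set, and we take the one whose Choi matrix has least Frobenius norm. This choice is semialgebraic in $\psi$, hence measurable.

Fix an informationally complete POVM $\{E_x\}_{x=1}^J$ on $A$, and Hermitian operators $F_x$ such that $X=\sum_x\tr(E_xX)F_x$ for all $X$. Set
\begin{equation}
v=\frac{1+4|B|\max_x\|F_x\|_1}{\theta},\qquad
\gamma=\frac{\theta}{256Jv^3},\qquad s=\frac\theta{2-\theta}.
\end{equation}
We may assume $\theta n\ge4J$, since otherwise the claim holds by enlarging $C$.

\emph{Step 1: setting aside discarded systems.}
The channel $\cN_\theta$ replaces its input by $\pi$ with probability $\theta/2$, and otherwise applies $\cN_s$. Permutations act trivially on $\Sym^n(A)$. Hence $\cN_\theta^{\vee n}$ is the average of the channels
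\begin{equation}\label{eq:TM}
\cT_M(X)=\cS\big[\cN_s^{\ox L}(\tr_{A^M}X)\ox\pi^{\ox M}\big],\qquad L=n-M,
\end{equation}
where $M$ is binomial with parameters $n$ and $\theta/2$. The probability that $M<\theta n/4$ is at most $e^{-\theta^2n/8}$. As $\adg$ is convex and at most one, it suffices to bound $\adg(\cT_M)$ for $M\ge\theta n/4$. Fix such an $M$. We will use the $M$ discarded inputs in Step 2 and the $M$ maximally mixed outputs in Step 4.

\emph{Step 2: choosing the point of tangency.}
Let $\Pi_\psi=\sum_{j\le\gamma n}\Pi_{\psi,j}$. Lemma~\ref{lem:loc} gives
\[
\int K_\psi^\dag(\1-\Pi_\psi)K_\psi\,d\psi\le\ve_1\1,\qquad
\ve_1=(n+1)^{|A|}e^{-\theta\gamma n/4}.
\]
In Eq.~\eqref{eq:TM}, replace $\tr_{A^M}X=\int K_\psi XK_\psi^\dag\,d\psi$ by $\int\Pi_\psi K_\psi XK_\psi^\dag\Pi_\psi\,d\psi$. On a pure input $\ket\xi$, possibly entangled with a reference, this changes the output in trace norm by at most
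\[
2\int\|K_\psi\ket\xi\|\;\|(\1-\Pi_\psi)K_\psi\ket\xi\|\,d\psi\le2\sqrt{\ve_1}.
\]
The operations that follow form a channel, so the diamond-norm error is at most $2\sqrt{\ve_1}$.

\emph{Step 3: an exact decomposition with signed outputs.}
Fix $\psi$ and put $P=\1-\psi$ and $\Delta=\cN-\cA_\psi$. By tangency, $\Delta$ vanishes on the operators $\ketbra\phi\psi$ and their adjoints. Hence $\Delta(X)=\Delta(PXP)$. Define
\[
G_0=\psi,\quad \tau_0=\pi,\qquad
G_x=PE_xP,\quad \tau_x=\pi+\frac{1-s}s\Delta(F_x)\quad(1\le x\le J).
\]
Then $\{G_x\}_{x=0}^J$ is a POVM, and
\begin{equation}\label{eq:signed}
\cN_s(X)=(1-s)\cA_\psi(X)+s\sum_{x=0}^J\tr(G_xX)\,\tau_x .
\end{equation}
Each $\tau_x$ is Hermitian with unit trace. Since $s\ge\theta/2$, it also satisfies $|B|\,\|\tau_x\|_\infty\le v$.

Expanding the $L$th tensor power of Eq.~\eqref{eq:signed} gives an instrument followed by a linear map. The instrument selects each system independently with probability $s$ and measures the selected systems with $\{G_x\}$. The linear map applies $\cA_\psi$ to the other systems and appends one factor $\tau_x$ for each outcome $x$. Only this appending is unphysical.

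Let $b_x$ be the number of outcomes equal to $x$. For $x\ge1$, the effect $G_x$ is supported on the range of $P$. Therefore, on the range of $\Pi_\psi$, all branches with $b_1+\dots+b_J>\gamma n$ vanish.

\emph{Step 4: removing the negative eigenvalues.}
Let $a=\lfloor M/J\rfloor$. Then $a\ge\theta n/(8J)$, so in every remaining branch $b_x\le\gamma n\le a/(32v^3)$ for $x\ge1$. Assign $a$ of the $M$ maximally mixed outputs to each $x\ge1$. The final symmetrization in Eq.~\eqref{eq:TM} absorbs any earlier permutation. We may therefore regard these outputs and the factors $\tau_x$, $x\ge1$, as the single operator
\[
\bigotimes_{x=1}^J\cS\big(\tau_x^{\ox b_x}\ox\pi^{\ox a}\big).
\]
By Lemma~\ref{lem:sym}, it differs from a product of $J$ states by at most
\[
(1+2\ve_2)^J-1\le3^J\ve_2,\qquad \ve_2=e^{-\theta n/(128Jv^2)},
\]
in trace norm. Make this replacement in every branch. The maps that precede it are completely positive, and their total is trace non-increasing. The additional diamond-norm error is thus at most $3^J\ve_2$.

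Finally, restore trace preservation by adding the branches with Kraus operators $(\1-\Pi_\psi)K_\psi$, followed by the constant output $\pi^{\ox n}$. This costs at most $\ve_1$. We now have an instrument followed, in each branch, by an antidegradable channel. By Fact~\ref{fact:closure} the result is antidegradable, and so
\[
2\adg(\cT_M)\le2\sqrt{\ve_1}+\ve_1+3^J\ve_2 .
\]
Both $\theta\gamma$ and $\theta/v^2$ are at least a constant multiple of $\theta^5$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:cap}
Under the hypothesis of Theorem~\ref{thm:tangent}, for every fixed $\theta\in(0,1)$ there are $C,c>0$ such that $\adg(\cN_\theta^{\vee n})$ and $Q(\cN_\theta^{\vee n})$ are at most $Ce^{-cn}$ for all $n$. In particular, every code state in $R\ox\Sym^n(A)$, for any reference $R$, has $I(R\rangle B^n)\le Ce^{-cn}$ after $\cN_\theta^{\ox n}$.
\end{corollary}
\begin{proof}
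Apply Lemma~\ref{lem:LS} with output dimension $|B|^n$, and absorb polynomial factors by decreasing $c$. The coherent information of any input is at most the capacity.
\end{proof}

\section{A single-letter criterion}\label{sec:crit}

We now ask when the hypothesis of Theorem~\ref{thm:tangent} holds, and what happens when it fails.

\subsection{An obstruction to antidegradability}

\begin{definition}
For $\cN\in\CPTP(A:B)$, let
\begin{equation}\label{eq:S}
S(\cN)=\sup_{\psi,\phi,Y}\frac{2\,|\tr X^\dag Y|^2}{\tr\rho\,(Y^\dag Y+YY^\dag)},
\qquad\rho=\cN(\psi),\quad X=\cN(\ketbra\phi\psi).
\end{equation}
The supremum is over orthonormal $\ket\psi,\ket\phi$ and operators $Y$ on $B$ for which the denominator is nonzero.
\end{definition}

If $\rho>0$, the Cauchy--Schwarz inequality shows that the supremum over $Y$ equals
\begin{equation}\label{eq:lyap}
2\tr Y^\dag X,\qquad\text{where }Y\rho+\rho Y=X.
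\end{equation}
In particular, $S$ is continuous on channels with full-rank Choi matrix. The value~\eqref{eq:lyap} is the sum of the quantum Fisher informations of $\rho$ in the directions given by the Hermitian and anti-Hermitian parts of $X$.

For a qubit state with Bloch vector $r$, the Fisher information in direction $w$ is $|w|^2+(w\cdot r)^2/(1-|r|^2)$. So if a qubit channel has full-rank outputs and acts on Bloch vectors by $u\mapsto r=\Lambda u+t$, then
\begin{equation}\label{eq:bloch}
S(\cN)=\max_{|u|=1}\left\{\|\Lambda P_u\|_{\mathrm F}^2+\frac{|P_u\Lambda^{T}r|^2}{1-|r|^2}\right\},\qquad P_u=\1-uu^T .
\end{equation}

Below, $Z_1=Z\ox\1$ and $Z_2=\1\ox Z$ denote copies of an operator $Z$ on $B_1$ and $B_2$. The first part of the next proof is the uncertainty argument used to bound the cloning of coherent states~\cite{CI00}.

\begin{proposition}\label{prop:far}
If $S(\cN)>1$, then $\inf_{n\ge1}\adg(\cN^{\vee n})>0$.
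\end{proposition}
\begin{proof}
Let $\cA$ be antidegradable, and let $W$ be a Stinespring isometry of its two-output extension. For unit vectors $\ket\psi,\ket\phi$ and any $Z$,
\begin{align}
4\,|\bra\phi\cA^\dag(Z)\ket\psi|^2
&=|\bra\phi W^\dag(Z_1+Z_2)W\ket\psi|^2\nonumber\\
&\le\|(Z_1+Z_2)W\ket\psi\|^2+\|(Z_1-Z_2)^\dag W\ket\psi\|^2\nonumber\\
&=2\tr\big[\cA(\psi)(Z^\dag Z+ZZ^\dag)\big].\label{eq:clone}
\end{align}
The cross terms cancel because operators on $B_1$ commute with operators on $B_2$. We show that $\cN^{\vee n}$ violates this inequality by a constant, with $\|Z\|_\infty$ bounded in $n$.

Choose $\psi,\phi,Y$ for which the ratio in Eq.~\eqref{eq:S} exceeds one. We may assume $\tr\rho Y=0$. Indeed, $\tr X=0$, so subtracting the mean of $Y$ preserves the numerator and does not increase the denominator. Let
\[
\ket{\psi_n}=\ket\psi^{\ox n},\qquad
\ket{\phi_n}=\frac1{\sqrt n}\sum_{i=1}^n\ket\psi^{\ox(i-1)}\ket\phi\ket\psi^{\ox(n-i)},\qquad
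Y^{(n)}=\frac1{\sqrt n}\sum_{i=1}^nY_{B_i}.
\]
The two vectors are symmetric and orthonormal. For the channel $\cN^{\vee n}$, this triple gives the same numerator and denominator as $\psi,\phi,Y$ give for $\cN$.

Write $Y^{(n)}=H+iH'$ with $H,H'$ Hermitian. In the state $\rho^{\ox n}$, each is a normalized sum of independent, bounded, centred observables. Their fourth moments are therefore at most a constant $\mu$ independent of $n$. Let $f$ clip real numbers to $[-T,T]$, and put $Z=f(H)+if(H')$. Since $Z^\dag Z+ZZ^\dag=2f(H)^2+2f(H')^2$, replacing $Y^{(n)}$ by $Z$ does not increase the denominator. If $V$ is a Stinespring isometry of $\cN$, the bound $|x-f(x)|\le x^2/T$ gives
\[
\big|\bra{\phi_n}(\cN^{\ox n})^\dag(Y^{(n)}-Z)\ket{\psi_n}\big|
\le\big\|(Y^{(n)}-Z)V^{\ox n}\ket{\psi_n}\big\|\le\frac{2\sqrt\mu}T .
\]
For a large fixed $T$, the channel $\cN^{\vee n}$ therefore violates Eq.~\eqref{eq:clone} by a constant independent of $n$. As $\|Z\|_\infty\le2T$, both sides of that inequality are $O(T^2)$-Lipschitz in the channel with respect to the diamond norm. The claim follows.
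\end{proof}

\subsection{Qubit channels}

The proof above suggests how to build a tangent extension. Equality in Eq.~\eqref{eq:clone} requires a state on which the two copies of an operator act identically. For qubits such a state can be written down.

\begin{lemma}\label{lem:pair}
Let $\rho=\mathrm{diag}(\lambda_0,\lambda_1)$ be a state with $\lambda_0\ge\lambda_1>0$, and let $Z$ be a $2\times2$ matrix with
\begin{equation}\label{eq:cond}
\lambda_0|Z_{10}|^2\le\lambda_1|Z_{01}|^2 .
\end{equation}
There is a two-qubit state $\omega$ with both marginals equal to $\rho$ and with $Z_1\omega=Z_2\omega$.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:cond} does not involve the diagonal of $Z$. By perturbing the diagonal and using compactness of the set of states, we may assume that $Z$ has distinct eigenvalues. Let $\ket{v_0},\ket{v_1}$ be unit eigenvectors, let $V$ be the matrix with these columns, and put
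\[
g=\langle v_1|v_0\rangle,\qquad H=V^{-1}\rho\,(V^{-1})^\dag,\qquad E=V\ketbra00V^{-1}.
\]
The spectral projection $E$ is a linear combination of $Z$ and $\1$, so it also satisfies Eq.~\eqref{eq:cond}. Consequently,
\[
\|\rho^{-1/2}E\rho^{1/2}\|_{\mathrm F}^2-\|E\|_{\mathrm F}^2
=(\lambda_0-\lambda_1)\left(\frac{|E_{10}|^2}{\lambda_1}-\frac{|E_{01}|^2}{\lambda_0}\right)\le0 .
\]
As $E$ has rank one, these norms can also be computed directly:
\[
\|\rho^{-1/2}E\rho^{1/2}\|_{\mathrm F}^2=(H^{-1})_{00}H_{00}
=\left(1-\frac{|H_{01}|^2}{H_{00}H_{11}}\right)^{-1},\qquad
\|E\|_{\mathrm F}^2=\frac1{1-|g|^2}.
\]
Hence $|H_{01}|^2\le|g|^2H_{00}H_{11}$. Define a Hermitian matrix $c$ by $c_{aa}=H_{aa}$ and $c_{01}=H_{01}/g$. If $g=0$, then $H_{01}=0$ and we take $c_{01}=0$. In either case $c\ge0$. Set
\[
\omega=\sum_{a,b}c_{ab}\,\ketbra{v_a}{v_b}\ox\ketbra{v_a}{v_b}\ge0 .
\]
Each marginal is $\sum_{a,b}H_{ab}\ketbra{v_a}{v_b}=\rho$, and $Z_1-Z_2$ annihilates both vectors $\ket{v_a}\ket{v_a}$.
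\end{proof}

\begin{proposition}\label{prop:qubit}
A qubit channel $\cN$ with full-rank outputs has a tangent extension at every pure state if and only if $S(\cN)\le1$.
\end{proposition}
\begin{proof}
For the only-if part, apply Eq.~\eqref{eq:clone} to an antidegradable tangent channel. It has the same $\rho$ and $X$ as $\cN$.

For the if part, fix an orthonormal basis $\ket\psi,\ket\phi$, and define $\rho,X$ as in Eq.~\eqref{eq:S}. Work in an output basis with $\rho=\mathrm{diag}(\lambda_0,\lambda_1)$ and $\lambda_0\ge\lambda_1$. It suffices to find vectors $\ket\Psi,\ket\Phi$ on $B_1B_2C$, for some system $C$, such that $\|\ket\Phi\|\le1$ and
\begin{equation}\label{eq:goal}
\ketbra\Psi\Psi\text{ has marginal }\rho,\qquad \ketbra\Phi\Psi\text{ has marginal }X,
\qquad\text{on both $B_1$ and $B_2$}.
\end{equation}
Indeed, these conditions give $\langle\Psi|\Phi\rangle=\tr X=0$. We can extend $\ket\Phi$ to a unit vector by adding a component along a new dimension of $C$, which preserves Eq.~\eqref{eq:goal}. The isometry $\ket\psi\mapsto\ket\Psi$, $\ket\phi\mapsto\ket\Phi$ then defines a tangent extension. There are two cases.

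\emph{Case 1: $\lambda_0|X_{01}|^2\le\lambda_1|X_{10}|^2$.}
Let $Y$ solve $Y\rho+\rho Y=X$. Its off-diagonal entries equal those of $X$, so $Z=Y^\dag$ satisfies Eq.~\eqref{eq:cond}. Lemma~\ref{lem:pair} gives a state $\omega$ with marginals $\rho$ and with $\omega Y_1=\omega Y_2$. Let $\ket\Psi$ purify $\omega$, and put $\ket\Phi=(Y_1+Y_2)\ket\Psi$. Then
\begin{equation}\label{eq:marg}
\tr_{B_2C}\ketbra\Phi\Psi=Y\rho+\tr_{B_2}(\omega Y_2)=Y\rho+\tr_{B_2}(\omega Y_1)=Y\rho+\rho Y=X .
\end{equation}
The same holds on $B_2$. It follows from Eq.~\eqref{eq:lyap} that
\begin{equation}\label{eq:norm}
\langle\Phi|\Phi\rangle=\bra\Psi(Y_1+Y_2)^\dag\ket\Phi=2\tr Y^\dag X\le S(\cN)\le1 .
\end{equation}

\emph{Case 2: $\lambda_0|X_{01}|^2\ge\lambda_1|X_{10}|^2$.}
Now $Z=X\rho^{-1}$ satisfies Eq.~\eqref{eq:cond}, because $Z_{10}=X_{10}/\lambda_0$ and $Z_{01}=X_{01}/\lambda_1$. Let $\ket\Psi$ purify the state given by Lemma~\ref{lem:pair}, and put $\ket\Phi=Z_1\ket\Psi=Z_2\ket\Psi$. Both marginals of $\ketbra\Phi\Psi$ equal $Z\rho=X$. Complete positivity of $\cN$ gives
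\[
\begin{pmatrix}\rho&X^\dag\\X&\cN(\phi)\end{pmatrix}\ge0 .
\]
Taking the Schur complement, $\langle\Phi|\Phi\rangle=\tr X\rho^{-1}X^\dag\le\tr\cN(\phi)=1$.
\end{proof}

\begin{theorem}[Sharp transition for qubit channels]\label{thm:qubit}
Let $\cN$ be a qubit channel with a full-rank Choi matrix.
\begin{enumerate}
\item[(i)] If $S(\cN)<1$, there are $C,c>0$ such that $\adg(\cN^{\vee n})\le Ce^{-cn}$ and $Q(\cN^{\vee n})\le Ce^{-cn}$ for all $n$.
\item[(ii)] If $S(\cN)>1$, there is $c>0$ such that $\adg(\cN^{\vee n})\ge c$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), define $\cM$ by $\cN=\cM_\theta$. For small $\theta>0$, the map $\cM$ is a channel with a full-rank Choi matrix, and $S(\cM)<1$ by continuity. Apply Proposition~\ref{prop:qubit} and Corollary~\ref{cor:cap} to $\cM$. Part (ii) is Proposition~\ref{prop:far}.
\end{proof}

\begin{remark}\label{rem:noise}
Eq.~\eqref{eq:S} gives $S(\cN_\theta)\le(1-\theta)S(\cN)$. Hence every qubit channel with $S\le1$, whatever its rank, falls under part (i) once any positive amount of white noise is added.
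\end{remark}

\subsection{Depolarizing channels}

Consider the $d$-dimensional depolarizing channel
\[
\cD_\eta(X)=\eta X+(1-\eta)\tr(X)\,\1/d,\qquad 0<\eta<1 .
\]
Its total error probability is $p=(1-\eta)(1-d^{-2})$. It is antidegradable exactly when $\eta\le(d+2)/(2d+2)$~\cite{Wer98}.

\begin{theorem}[Sharp transition for depolarizing channels]\label{thm:depol}
For $d\ge2$, let
\begin{equation}
\eta_d=\frac{d-2+\sqrt{d^2+12d+4}}{4d}.
\end{equation}
If $\eta<\eta_d$, then $\adg(\cD_\eta^{\vee n})$ and $Q(\cD_\eta^{\vee n})$ are at most $Ce^{-cn}$, where $C,c>0$ depend on $d$ and $\eta$. If $\eta>\eta_d$, then $\inf_n\adg(\cD_\eta^{\vee n})>0$.
\end{theorem}
\begin{proof}
By covariance it suffices to consider $\ket\psi=\ket0$. With $q=(1-\eta)/d$, the output is $\rho=\mathrm{diag}(\eta+q,q,\dots,q)$. For $1\le i<d$, put
\[
X^{i}=\cD_\eta(\ketbra i0)=\eta\ketbra i0,\qquad Y^{i}=\frac\eta{\eta+2q}\ketbra i0 .
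\]
Then $Y^i\rho+\rho Y^i=X^i$ and
\begin{equation}\label{eq:gram}
2\tr(Y^i)^\dag X^j=\frac{2\eta^2}{\eta+2q}\,\delta_{ij}.
\end{equation}
The factor on the right increases with $\eta$, and equals one at $\eta=\eta_d\in(1/2,1)$. For $\eta>\eta_d$ we thus have $S(\cD_\eta)>1$, and Proposition~\ref{prop:far} applies.

Now take $\eta=\eta_d$. Then $2(d-1)q<1$, so we may define
\[
\ket\Psi=\sqrt{1-2(d-1)q}\;\ket{00}\ket0_C+\sqrt q\sum_{l=1}^{d-1}\big(\ket{l0}+\ket{0l}\big)\ket l_C,
\qquad\ket{\Phi_i}=(Y^i_1+Y^i_2)\ket\Psi .
\]
The marginals of $\ket\Psi$ on $B_1$ and $B_2$ are $\rho$, and $(Y^i_1-Y^i_2)^\dag\ket\Psi=0$. As in Eq.~\eqref{eq:marg}, both marginals of $\ketbra{\Phi_i}\Psi$ equal $X^i$. As in Eq.~\eqref{eq:norm}, the inner product $\langle\Phi_i|\Phi_j\rangle$ is given by Eq.~\eqref{eq:gram}, so it equals $\delta_{ij}$. Also $\langle\Psi|\Phi_i\rangle=\tr X^i=0$.

The map $\ket0\mapsto\ket\Psi$, $\ket i\mapsto\ket{\Phi_i}$ is therefore an isometry, and it defines a tangent extension of $\cD_{\eta_d}$. For $\eta<\eta_d$, apply Corollary~\ref{cor:cap} to $\cD_{\eta_d}$ with $\theta=1-\eta/\eta_d$.
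\end{proof}

For qubits, $\eta_2=1/\sqrt2$, which corresponds to $p_*$. For large $d$ we have $\eta_d=\frac12+\frac1d+O(d^{-2})$, while the no-cloning point is $\frac12+\frac1{2d}+O(d^{-2})$.

\subsection{Further examples}

\paragraph{Pauli channels.}
Let $\cN$ be a Pauli channel whose four probabilities are positive. Then $t=0$ and $\Lambda=\mathrm{diag}(\ell_1,\ell_2,\ell_3)$, where we order the entries so that $\ell_1^2\ge\ell_2^2\ge\ell_3^2$. With $m_k=\sum_i\ell_i^ku_i^2$, the expression in Eq.~\eqref{eq:bloch} is
\[
\sum_i\ell_i^2-m_2+\frac{m_4-m_2^2}{1-m_2}
=\sum_i\ell_i^2-\frac{\sum_iu_i^2(1-\ell_i^2)\,\ell_i^2}{\sum_iu_i^2(1-\ell_i^2)}.
\]
The last fraction is a weighted average of the $\ell_i^2$, and its minimum is $\ell_3^2$. Hence
\begin{equation}
S(\cN)=\ell_1^2+\ell_2^2 .
\end{equation}
The transition surface throughout the interior of the Pauli simplex is thus $\ell_1^2+\ell_2^2=1$.

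\paragraph{Independent bit and phase flips.}
If each flip has probability $q\in(0,1/2)$, then $S=2(1-2q)^2$. The transition at $q=(1-2^{-1/2})/2$ coincides with the antidegradability point of a single use. Symmetry imposes no additional obstruction for this family, in agreement with the achievability result of~\cite{Gau26}.

\paragraph{The two-Pauli channel.}
This channel applies $X$ and $Z$ with probability $p/2$ each. It becomes antidegradable at $p=1/3$. Its two largest Bloch coefficients equal $1-p$ for $p\le1/2$. For $1-2^{-1/2}\le p\le1/2$, that is from $p\approx0.2929$ on, the exponential converse holds after adding any positive amount of white noise.

\section{Concluding remarks}\label{sec:conc}

On the symmetric subspace, first-order agreement with antidegradable channels is enough for an exponential converse, provided that a little white noise is present. For full-rank qubit channels and for depolarizing channels, this condition locates exactly where the restricted channel becomes asymptotically antidegradable. In particular, for qubit depolarizing noise with $p_*<p<1/4$, increasing the length of a symmetric code drives its coherent information to zero or below, however the code is optimized. A search in this range, for example by the methods of~\cite{ZMFW25}, must use short symmetric blocks or a different ansatz to find a gain that is not exponentially small.

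Several questions remain. We do not know whether $\cN^{\vee n}$ is exactly antidegradable for large $n$ when $S<1$, and we have not treated the boundary $S=1$. Our argument uses that permutations act trivially on the input, so it does not cover mixed inputs that merely commute with permutations. For general channels in higher dimension, we have not shown that the conditions of Theorem~\ref{thm:tangent} and Proposition~\ref{prop:far} meet. Finally, it would be interesting to adapt extensions to other code families, such as the interleaved local unitary states of~\cite{ZMFW25}.

\end{document}
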